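# Beyond the Correlated Equilibrium Barrier: A Folk Theorem for Learners Who Take Advice

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Kleinberg, Ligett, Piliouras and Tardos exhibited a game in which the replicator dynamics cycles and earns far more than the unique Nash equilibrium. We determine how far this effect can go when players can communicate. The players consult a fixed, memoryless, slightly noisy device that makes no payments and gives only non-binding advice. In equilibrium, such a device yields nothing beyond correlated equilibrium.

We show that for learners the limit is set by rationalizability. Consider a nondegenerate finite game with at least three players, in which some distribution over rationalizable action profiles pays every player more than his minimax value against rationalizable opponents. The outcomes near which a device can hold the replicator dynamics forever are exactly the distributions over rationalizable profiles that pay every player at least that value. It suffices that the players start with enough trust in the advice. Under a further reachability condition they can start from uniform weights. The constructions also work for multiplicative weights with a small step size.

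In the linear tragedy of the commons with $n\ge3$ players, on a suitable finite grid, every coarse correlated equilibrium has welfare $n/(n+1)^2$. Advice alone takes learners from uniform weights to within any $\varepsilon$ of the optimum $1/4$ and keeps them there.

**Keywords:** Correlated Equilibria, Rationalizability, Mediators, Learning Dynamics, Replicator Equation

## 1 Introduction

Equilibrium analysis is used to predict behavior, and also to prove that certain outcomes are out of reach. A basic conclusion of the second kind concerns communication. However selfish players talk before a game, and whatever impartial machinery helps them, their equilibrium play is a correlated equilibrium [1, 10]. If all correlated equilibria are bad, the usual remedies are payments, contracts, or threats of future punishment.

Kleinberg, Ligett, Piliouras and Tardos [14] asked whether equilibrium reasoning can be qualitatively wrong about players who learn. In their Asymmetric Cyclic Matching Pennies game, the replicator dynamics approaches a cycle of optimal outcomes while the Nash equilibrium is poor. However, the cycle is built into the payoffs of that game, and its welfare is matched by a correlated equilibrium. The example leaves open whether cycling can help in games not designed for it, and what replaces equilibrium as the limit on what learners can do.

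We answer both questions for games with communication and at least three players. A cycle like that of [14] can be placed in the players' messages, with the payoffs of the game untouched. Once it is running, learners follow advice that no equilibrium player would follow.

### 1) Model and results summary

In each round, every player sends an input to a *device*, receives a private signal, and then chooses an action freely. The device is the same in every round. It has no memory or clock, sees no actions, and makes no payments. We require it to be *noisy*: every signal profile always has positive probability. A *plan* consists of an input and an answer to each signal. All players run the replicator dynamics over all of their plans, at a common rate.

Let $R$ be the set of action profiles that survive iterated deletion of strictly dominated actions. Let $m_i$ be the minimax value of player $i$ against opponents confined to $R$, and let

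$$F=\{\mu\in\Delta(R): u_i(\mu)\ge m_i \text{ for all } i\}.$$

- **No noisy device can leave $F$.** In every game, from every fully mixed start, time-averaged play approaches $F$ (Theorem 3.2).
- **Every point of $F$ can be approached.** Suppose that $n\ge3$, that the game is nondegenerate, and that the inequalities defining $F$ can hold strictly. For each $\mu\in F$ and $\varepsilon>0$, some device keeps play within $\varepsilon$ of $\mu$ at all late times, if the players initially trust its advice enough (Theorem 3.1(a)).
- **Trust can be taught.** Suppose also that iterated best responses, starting from uniform play, reach every action in $R$. Then the players can start from uniform weights (Theorem 3.1(b)).
- **Three players are needed.** The characterization is false for $n=2$ (Proposition 3.12).

In the linear tragedy of the commons, equivalently linear Cournot competition, advised learners therefore beat every coarse correlated equilibrium of the underlying game by a factor greater than $n/4$ (Corollary 3.11). They do so with bounded regret against every plan, including every plan that disobeys the advice.

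The idea is as follows. The inputs are tokens on a long cycle. When the tokens nearly agree, the device recommends actions drawn from $\mu$. When one player's token is out of line, it draws from a *decoy* distribution. The decoy pays that player the same as $\mu$ but makes obedience strictly optimal for him. Small adjustments to these distributions make the players chase each other around the cycle. As a result, the token a player uses now would have been out of line during almost all of the past. A learner who scores plans by their past performance therefore concludes that, with this token, he should obey. Before the evidence can change, everyone has moved on.

### 2) Related work: Mediators and steering

Mediators go beyond correlated equilibrium when players can commit to them [18] or let them act on their behalf [17]. Balcan, Blum and Mansour [2] use untrusted advice to lead dynamics to good states in two classes of games. Zhang et al. [26] use advice and vanishing average payments to steer arbitrary no-regret learners to a chosen equilibrium. We assume a specific learning rule, use no payments, and reach outcomes that are not equilibria.

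It is known that a principal who varies his strategy over time can exploit learners that follow cumulative payoffs. This was shown for auctions by Braverman et al. [6], for bimatrix games by Deng, Schneider and Sivan [7], and for persuasion by Lin and Chen [15]. We rely on the same lag between past and present. Here, however, nothing outside the players varies, and the effect renews itself forever.

### 3) Related work: Cycling and rationalizability

The three-player cycle of [14] goes back to Jordan [13] and to Gaunersdorfer and Hofbauer [12]. Viossat [25] gave games in which the replicator dynamics eliminates every strategy used in a correlated equilibrium. Biggar and Papadimitriou [4] recently gave a spectral test for the stability of a given cycle in a given game. We instead characterize the outcomes that can be reached across all devices.

Rationalizability is due to Bernheim [3] and Pearce [21]. Brandenburger and Dekel [5] identified its correlated version with equilibrium under differing priors. The replicator dynamics eliminates iteratively dominated strategies [24], and Nisan and Zerah [20] use reasoning of this kind to rule out collusion in pricing. Our upper bound adapts this standard argument. Our contribution is the converse.

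The construction borrows several ideas. The tokens advance as in Dijkstra's token ring [8] and resemble Robson's secret handshakes [22]. Identifying a lone deviator among three players is familiar from implementation theory [16]. The dimension condition is that of Fudenberg and Maskin [11]. The teaching phase is a contagion argument in the style of Rubinstein [23].

## 2 Preliminaries

A game has finite action sets $A_i$ and utilities $u_i:A\to[0,1]$, where $A=\prod_iA_i$. An *outcome* is a distribution on $A$. Distances between distributions are in total variation.

Let $R=\prod_iR_i$ be what remains after iterated deletion of actions strictly dominated by mixed actions. We call these actions *rationalizable*. It is standard [21, 5] that $R_i$ is exactly the set of best responses to beliefs in $\Delta(R_{-i})$. Put

$$m_i=\min_{\pi\in\Delta(R_{-i})}\ \max_{a\in A_i}u_i(a,\pi).$$

The game is *nondegenerate* if the following two conditions hold.

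- **(N1)** Each $a\in R_i$ is the unique best response to some belief in $\Delta(R_{-i})$.
- **(N2)** The payoff vectors $u(a)$, $a\in R$, affinely span $\mathbb R^n$.

Almost every game with $|R|>n$ is nondegenerate (Appendix A.1).

Let $B_i^0$ contain only the uniform distribution on $A_i$. Obtain $B_i^{r+1}$ from $B_i^r$ by adding every action that is the unique best response to some convex combination of products of members of the sets $B_j^r$, $j\ne i$. The game is *teachable* if $R_i\subseteq\bigcup_rB_i^r$ for all $i$.

A device has finite input sets and finite signal sets $S_i$, and maps each input profile to a distribution over signal profiles. A plan of player $i$ is a pair $p=(k,\varphi)$, where $k$ is an input and $\varphi:S_i\to A_i$. Plans are the pure strategies of the *mediated game*, whose payoffs we also denote by $u_i$.

**Observation 2.1.** *Every Nash or correlated equilibrium of a mediated game induces a correlated equilibrium of the underlying game.*

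Indeed, for any $f:A_i\to A_i$, replacing each plan $(k,\varphi)$ by $(k,f\circ\varphi)$ is an available deviation.

The replicator dynamics is $\dot x_i(p)=x_i(p)\big(u_i(p,x_{-i})-u_i(x)\big)$. From positive initial weights $w$, its solution satisfies $x_i(p,t)\propto e^{Z_i(p,t)}$, where the *score* is

$$Z_i(p,t)=\ln w_i(p)+\int_0^tu_i(p,x_{-i}(t'))\,dt'.$$

The derivative of $\ln\sum_pe^{Z_i(p,t)}$ is $u_i(x(t))$. Hence

$$\int_0^tu_i(x(t'))\,dt'=\max_pZ_i(p,t)+O(1),\tag{1}$$

which says that regret is bounded.

Our constructions tolerate errors. A *$\kappa$-trajectory from $w$* is a measurable path with

$$x_i(p,t)\propto e^{Z_i(p,t)+e_i(p,t)},\qquad |e_i(p,t)|\le\kappa(1+t),$$

where the scores are computed along the path itself.

**Definition 2.2.** A device *holds play within $\varepsilon$ of $\mu$ from $w$* if, for some $\kappa>0$, the outcome of every $\kappa$-trajectory from $w$ is within $\varepsilon$ of $\mu$ at all sufficiently large times. An outcome $\mu$ is *sustainable* if for every $\varepsilon>0$ some noisy device does this from some positive weights.

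**Lemma 2.3.** *For each $\kappa>0$, the following are $\kappa$-trajectories from $w$:*

1. *the replicator dynamics from any point in a neighborhood of $w$;*
2. *multiplicative weights (Hedge) from $w$ with step size $\eta\le\kappa$, each round taking time $\eta$;*
3. *with probability tending to 1 as $\eta\to0$, the same algorithm run on bounded, conditionally unbiased payoff estimates, such as payoffs against the opponents' sampled plans.*

The proof is in Appendix A.1. The only property of $\kappa$-trajectories that we use is the following immediate one.

**Observation 2.4.** *If a bijection from a set of plans $\mathcal A$ to a set $\mathcal A'$ raises the score at time $t$ by at least $g$, then $x_i(\mathcal A,t)\le e^{-g+2\kappa(1+t)}x_i(\mathcal A',t)$.*

A signal $a\in R_i$ is called a *recommendation*. A plan is *obedient* if $\varphi(a)=a$ for every recommendation $a$. The *weights of trust $b$* are

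$$w_i(k,\varphi)=\exp\big(b\cdot|\{a\in R_i:\varphi(a)=a\}|\big).$$

Trust $0$ gives uniform weights. Any finite trust is only a bounded head start in score.

## 3 Analysis

**Theorem 3.1.** *Consider a nondegenerate game with $n\ge3$ players in which some distribution on $R$ gives every player $i$ more than $m_i$. The set of sustainable outcomes is exactly $F$. Moreover, for every $\mu\in F$ and $\varepsilon>0$:*

*(a) some noisy device whose only signals are recommendations holds play within $\varepsilon$ of $\mu$ from the weights of every sufficiently large trust;*

*(b) if the game is teachable, some noisy device holds play within $\varepsilon$ of $\mu$ from uniform weights.*

Subsection 3.1 shows that sustainable outcomes lie in $F$. Subsection 3.2 builds the devices for (a) and (b) together. Subsection 3.3 proves by one induction that obedience keeps the tokens moving and that moving tokens keep the players obedient.

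### 3.1 Convergence to $F$

**Theorem 3.2.** *For any game, any noisy device and any positive initial weights, every limit point of the time-averaged outcome of the replicator dynamics lies in $F$. In particular, every sustainable outcome lies in $F$.*

*Proof.* Let $R_i^r$ be the set of actions surviving $r$ rounds of deletion. We show by induction on $r$ that the probability of plans with $\varphi(S_i)\not\subseteq R_i^r$ tends to $0$.

Assume this for $r$. Let $p=(k,\varphi)$ have $\varphi(s)\in R_i^r\setminus R_i^{r+1}$ for some signal $s$. Replace the answer to $s$ by a mixed action that strictly dominates it on $R^r_{-i}$. The probability of $s$ is bounded below, so the resulting mixed plan eventually earns more than $p$ by a fixed positive amount. Thus $\max_{p'}Z_i(p',t)-Z_i(p,t)\to\infty$, and $x_i(p,t)\to0$.

Now fix an input $k$. Let $\pi_t$ be the time average of the distribution of actions the others would take if $i$ sent $k$. We have shown that $\pi_t(R_{-i})\to1$. The plan that sends $k$ and always plays $a$ has score $t\,u_i(a,\pi_t)+O(1)$. By (1), the average payoff of $i$ is at least $m_i-o(1)$. The last assertion follows because $F$ is closed. ∎

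### 3.2 The device

From now on we assume the hypotheses of Theorem 3.1. After moving $\mu$ by at most $\varepsilon$, we may assume that it has full support on $R$ and that $v=u(\mu)$ satisfies $v_i>m_i$ for all $i$.

#### Targets and decoys

**Lemma 3.3.** *There are $\alpha,\sigma\in(0,1)$ with the following properties.*

1. *For each $y\in[-\alpha,0]^n$ there is $\mu[y]\in\Delta(R)$, within $\varepsilon/2$ of $\mu$, with $u(\mu[y])=v+y$.*
2. *For each $i$ and each $y_i\in[-\alpha,0]$ there is a decoy $\nu=\nu_i[y_i]\in\Delta(R)$ with $u_i(\nu)=v_i+y_i$ and*

$$\sum_{a_{-i}}\nu(a,a_{-i})\big(u_i(a,a_{-i})-u_i(a',a_{-i})\big)\ge\sigma\quad\text{for all }a\in R_i,\ a'\in A_i\setminus\{a\}.\tag{2}$$

*Proof.* By (N2) and full support, $u$ maps every neighborhood of $\mu$ in $\Delta(R)$ onto a neighborhood of $v$. This gives part 1 for small $\alpha$. It also gives $v_i<M_i:=\max_Ru_i$.

Let $O_i\subseteq\Delta(R)$ be the convex set on which all the sums in (2) are positive. It is nonempty by (N1), so its closure contains every distribution for which the sums are nonnegative. Two such distributions are available, because best responses to beliefs on $R_{-i}$ lie in $R_i$. One is a minimax belief paired with a best response to it, and has payoff $m_i$. The other is a profile maximizing $u_i$ on $R$, and has payoff $M_i$.

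Hence $u_i(O_i)\supseteq(m_i,M_i)$. For $\alpha<\min_i(v_i-m_i)$, choose points of $O_i$ with payoffs $v_i$ and $v_i-\alpha$. Their mixtures satisfy (2) with a common $\sigma>0$. ∎

#### Lessons

This ingredient is needed only for (b). Besides recommendations, players may receive *practice signals*, each labeled with an action, and a *blank*.

List the pairs $(i,a)$ with $a\in\bigcup_rB_i^r$ in order of first appearance. Each pair defines a *lesson* with pupil $i$, who receives the practice signal labeled $a$. To generate the other signals, draw one product from the convex combination that brought in $a$. Send a blank to each player whose component is uniform, and send each remaining player the practice signal labeled with his component. Those practice signals belong to earlier lessons.

At the end of the list add one more lesson for each $i$ and $a\in R_i$. It repeats the lesson for $(i,a)$, except that the pupil receives the recommendation $a$. Write $s_r$ for the pupil's signal in lesson $r$ and $a_r$ for the intended answer.

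The *advantage* of $a$ over $a'$ at a signal $s$ is the increase in a player's expected payoff when his answer to $s$ is changed from $a'$ to $a$. It lies in $[-1,1]$ and does not depend on his answers to other signals.

**Lemma 3.4.** *After decreasing $\sigma$, there are $\delta\in(0,1)$ and a lottery over lessons such that the following holds for each $r$. Suppose that the players other than the pupil act independently, that each answers a blank within $\delta$ of uniformly, and that each answers every practice signal $s_{r'}$, $r'<r$, as intended with probability at least $1-\delta$. Then, under the lottery, $a_r$ has advantage at least $\sigma$ over every other action at $s_r$.*

*Proof.* Let $\sigma_0>0$ be the smallest margin of the unique best responses used above, and put $\delta=\sigma_0/(8n)$. Choose positive lesson probabilities $\rho_r$ with $\sum_{r'>r}\rho_{r'}\le\sigma_0\rho_r/4$. Lesson $r$ contributes at least $\rho_r(\sigma_0-2n\delta)$ to the advantage. Earlier lessons never send $s_r$, and later ones contribute at least $-\sigma_0\rho_r/4$. The total is at least $\sigma_0\rho_r/2$. ∎

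#### Tokens

Put $L=\lceil400n/\sigma\rceil$. Choose an even $D\ge L$ so large that, with $P=12LD$,

$$2P\left(1+\tfrac1{2L}\right)^{-D/2}\le\tfrac1{25}.\tag{3}$$

Then put

$$K=2D,\qquad c=\frac{\alpha\sigma}{16P},\qquad J=\left\lceil\frac{100}{c}\right\rceil,\qquad \xi=\frac{\min\{c,\varepsilon\}}{400n}.$$

Each player's inputs are the *tokens* $0,\dots,J+K-1$. The successor $k^+$ of $k$ is $k+1$, except that the successor of $J+K-1$ is $J$. The tokens thus form a path leading into a cycle of length $K$.

For an integer *position* $q\ge0$, let $[q]$ be the $q$-th successor of $0$. Distinct positions less than $K$ apart have distinct tokens. Define the loss

$$\ell(k,l)=\begin{cases}d&\text{if $k$ is the $d$-th successor of $l$, with }0\le d\le D,\\ L&\text{if }k^+=l,\\ P&\text{otherwise.}\end{cases}$$

Given tokens $k_1,\dots,k_n$, the *goal* of player $i\ge2$ is $l_i=k_{i-1}$, and the goal of player 1 is $l_1=k_n^+$. As in cyclic matching pennies, the players cannot all meet their goals.

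Two tokens are *adjacent* if they are equal or one is the successor of the other. Player $i$ is an *outlier* if the other players' tokens are pairwise adjacent and $k_i$ is adjacent to none of them. Since $n\ge3$, we have:

$$\text{if the tokens other than $k_i$ are pairwise adjacent, no player $j\ne i$ is an outlier.}\tag{4}$$

Indeed, $k_j$ is then adjacent to the token of a third player. In particular there is at most one outlier.

In case (a), let $\beta=1$. In case (b), let $\beta$ be the second smallest of the $n$ numbers $\min\{1,\sigma/16+k_i/J\}$. Put $y_i=-c\,\ell(k_i,l_i)/\beta$, which lies in $[-\alpha,0]$.

**The device.** With probability $1-\beta$, run the lottery over lessons, replacing each blank by one of $N$ distinct blanks chosen uniformly and independently. With probability $\beta$, draw an action profile and recommend to each player his component. The profile is drawn from $\nu_i[y_i]$ if $i$ is an outlier, and from $\mu[y]$ if there is no outlier.

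Token $0$ is offered in $e^{cL\theta}$ identical copies, where $\theta$ is chosen to make this an integer. Merging the copies turns a $\kappa$-trajectory into a $\kappa$-trajectory. We therefore treat $0$ as one token whose plans have an extra $cL\theta$ in score.

We take $\theta$ sufficiently large in terms of the game and the constants $\alpha,\sigma,\delta,L,D,J,c,\xi$. Set

$$t_{\rm end}=2n\theta(1+2/L)^{nJ}.$$

Finally, take $0<\kappa\le c/400$. In case (a), let the trust be any $b\ge4n\theta$. In case (b), let $b=0$, and take $N$ large and $\kappa$ small enough that

$$t_{\rm end}/N+2\kappa(1+t_{\rm end})\le\delta.\tag{5}$$

Noise will be added at the end of the proof.

**Lemma 3.5.** *Suppose that the players other than $i$ use obedient plans with pairwise adjacent tokens. For obedient $\varphi$ and any tokens $k,k'$, switching from $(k,\varphi)$ to $(k',\varphi)$ changes the payoff of $i$ by $c\big(\ell(k,l_i)-\ell(k',l_i)\big)$, up to an error of at most $1/J$.*

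*Proof.* By (4), recommendations come from $\nu_i[y_i]$ or $\mu[y]$, and both pay $i$ exactly $v_i+y_i$. His payoff is therefore $(1-\beta)X+\beta v_i-c\,\ell(k,l_i)$. Here $X\in[0,1]$ is his payoff in the lessons, which does not depend on $k$. In case (b), $\beta$ lies between the two smallest of the other players' numbers, and these differ by at most $1/J$. In case (a), $\beta$ is constant. ∎

### 3.3 Convergence to the cycle

Fix a $\kappa$-trajectory from the weights above.

#### The schedule

We expect the players to advance in turn. For $q\ge0$ and $1\le i\le n$, *move* $j=qn+i$ takes player $i$ from position $q$ to position $q+1$. Put $\lambda=1+1/L$ and $\gamma=1/(10L)$. Starting from $\tau_0=0$ and $z_0\equiv1$, define recursively

$$T_j=\lambda\tau_{j-1}+\theta\cdot\mathbf 1[j\le n],\qquad I_j=[(1-\gamma)T_j,(1+\gamma)T_j],\qquad \tau_j=\int_0^\infty(1-z_j(t))\,dt.$$

Here $z_j(t)$ is $0$ before the *window* $I_j$ and $1$ after it. Inside the window, it is the probability that the mover actually puts on token $[q+1]$. These definitions make sense for any trajectory.

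Since $\tau_j\in I_j$, we have $T_1=\theta$ and

$$\left(1+\tfrac1{2L}\right)T_j\le T_{j+1}\le\left(1+\tfrac2L\right)T_j+\theta\cdot\mathbf 1[j<n].\tag{6}$$

The windows are disjoint and occur in order, because $(1-\gamma)^2\lambda>1+\gamma$. We call the period up to the end of $I_n$ the *opening*. By (6), it has length at most $2n\theta$, and $I_{nJ}$ ends by time $t_{\rm end}$.

During one of a player's windows, both positions of that move are *scheduled* for him. At other times, only the position reached by his last completed move is scheduled, initially $0$. We use the same word for the corresponding tokens. All positions scheduled at a given time differ by at most one. They are at most $1$ during the opening, and at least $J$ after $t_{\rm end}$.

Fix a player $i$. In an idealized history, his goal is at a position beyond $q$ with probability $z_{qn+i-1}(t)$. The times it has spent at positions at most $q$, and at position exactly $q$, are

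$$H_q(t)=\int_0^t(1-z_{qn+i-1}(t'))\,dt',\qquad h_q=H_q-H_{q-1},\qquad H_{-1}=0.$$

The idealized cumulative loss of token $k$, including the head start of token $0$, is

$$\Lambda(k,t)=\sum_qh_q(t)\,\ell(k,[q])+L\theta\cdot\mathbf 1[k\ne0].$$

Write $\bar t=\max\{t,\theta\}$. The next two lemmas concern only the schedule. They are proved in Appendix A.2.

**Lemma 3.6.** *If $k$ is not scheduled for player $i$ at time $t$, then some token $k'$ satisfies $\Lambda(k,t)-\Lambda(k',t)\ge\bar t/20$.*

Call a token *exposed* at times after the opening when it is adjacent to some scheduled token.

**Lemma 3.7.** *Each token is exposed for a total time of at most $\sigma t/8$ during $[0,t]$.*

#### Getting started

For $t\le\xi\theta$, replacing any other token by $0$ raises the score by at least $(cL-\xi)\theta$. By Observation 2.4, for large $\theta$,

$$\text{each player uses token $0$ with probability at least $1-\xi$ throughout }[0,\xi\theta].\tag{7}$$

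**Lemma 3.8.** *In case (b) there is a time $t_*$, independent of $\theta$, $N$ and $\kappa$, such that the following holds throughout $[t_*,t_{\rm end}]$. Conditionally on any tokens of the other players, obeying a recommendation has advantage at least $\sigma$ over every other answer in the lottery over lessons.*

*Proof.* Each blank is sent with probability at most $1/N$. Changing the answer to it therefore changes a score by at most $t_{\rm end}/N$. By (5) and Observation 2.4, conditionally on any token, the probabilities of any two answers to a blank have ratio at most $e^\delta$. So blanks are answered within $\delta$ of uniformly until $t_{\rm end}$.

Put $t_0=0$. For each practice lesson $r$, define $t_r$ by

$$\sigma(t_r-t_{r-1})/2-t_{r-1}=1+\ln(|A|/\delta).$$

Let $t_*$ be the last of these times. Since $\theta$ is large, $t_*\le\xi\theta$. We claim that throughout $[t_r,t_{\rm end}]$, conditionally on any token, the pupil answers $s_r$ as intended with probability at least $1-\delta$.

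Assume the claim for earlier lessons. Practice signals occur only in lessons. Apply Lemma 3.4 conditionally on the tokens. The advantage of $a_r$ at $s_r$ in the mediated game is then at least $\sigma\,\mathbb E[1-\beta]\ge0$ on $[t_{r-1},t_{\rm end}]$. By (7), it is at least $\sigma/2$ on $[t_{r-1},t_r]$. Its integral from time $0$ is therefore at least $1+\ln(|A|/\delta)$ throughout $[t_r,t_{\rm end}]$. Observation 2.4 and (5) give the claim.

The lemma now follows from Lemma 3.4 applied to the final lessons. ∎

In case (a), put $t_*=0$.

#### Obedience and cycling

**Theorem 3.9.** *At every time $t\ge\xi\theta$, each player uses an obedient plan with a scheduled token with probability at least $1-\xi$.*

*Proof.* We assume the statement on $[\xi\theta,t-1]$, which may be empty, and prove it at $t$. This suffices, by induction over intervals of unit length. Fix a player $i$.

*Obedience.* Fix a token $k$, a recommendation $a$ and an action $a'\ne a$. We bound the advantage of $a$ over $a'$ at signal $a$, for plans with token $k$, at times $t'\in[t_*,t-1]$.

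Suppose first that $t'$ is after the opening, and condition on the others using given scheduled tokens. The lessons contribute at least $(1-\beta)\sigma$. This follows from Lemma 3.8 if $t'\le t_{\rm end}$ in case (b), and otherwise $\beta=1$. If $k$ is not exposed, then $i$ is an outlier. If the others are also obedient, the recommendations contribute at least $\beta\sigma$ by (2). The probability that some other player is unscheduled or disobedient is at most $n\xi$. So the advantage is at least

$$\sigma-2n\xi-2\cdot\mathbf 1[k\text{ is exposed at }t'].$$

Suppose next that $t'$ is in the opening. In case (b), the others use scheduled tokens with probability at least $1-n\xi$, by (7) and the induction hypothesis. When they do, $\beta\le\sigma/16+1/J\le\sigma/8$. The conditional advantage is then at least $(1-\beta)\sigma-\beta\ge3\sigma/4$, with no assumption on obedience. In case (a), the advantage is at least $-1\ge3\sigma/4-2$. The total shortfall over the opening is at most $4n\theta$, which the trust $b$ covers.

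Now integrate and apply Lemma 3.7. Changing the answer from $a'$ to $a$ raises the score at time $t$ by at least

$$\left(\tfrac34\sigma-2n\xi\right)t-\tfrac14\sigma t-2(t_*+1)\ \ge\ \tfrac14\sigma t,$$

since $2n\xi\le\sigma/8$ and $t\ge\xi\theta$ is large. By Observation 2.4, disobedient plans have total probability at most $|A|^2e^{-\sigma t/4+2\kappa(1+t)}\le\xi/2$.

*Tokens.* Let $k$ be unscheduled at $t$, take $k'$ from Lemma 3.6, and let $\varphi$ be obedient. We compare the score gained by switching from $(k,\varphi)$ to $(k',\varphi)$ with $c(\Lambda(k,t)-\Lambda(k',t))$. The two quantities agree at time $0$. Their rates of change lie in $[-1,1]$, since $cP\le1$.

At times in $[\xi\theta,t-1]$, Lemma 3.5 applies with probability at least $1-n\xi$. Also, the distribution of the goal is within $\xi$ of the idealized one. The rates therefore differ by at most $1/J+2n\xi+2\xi$. The remaining times have total length at most $\xi\theta+1$. Hence the gain in score is at least

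$$\frac{c\bar t}{20}-\left(\frac1J+4n\xi\right)\bar t-2\ \ge\ \frac{c\bar t}{40}.$$

By Observation 2.4, obedient plans with unscheduled tokens have total probability at most $(J+K)e^{-c\bar t/40+2\kappa(1+t)}\le\xi/2$. ∎

*Proof of Theorem 3.1.* After $t_{\rm end}$, with probability at least $1-n\xi$, all players obey and use scheduled tokens. Then $\beta=1$ and there is no outlier, so their actions are drawn from some $\mu[y]$. The outcome is within $\varepsilon/2+n\xi\le\varepsilon$ of $\mu$.

Now make the device noisy by sending a uniformly random signal profile with probability $\min\{\kappa/2,\varepsilon\}$. Payoffs change by at most $\kappa/2$. Every $\kappa/2$-trajectory of the new device is therefore a $\kappa$-trajectory of the old one, and its outcome changes by at most $\varepsilon$. Including the initial adjustment of $\mu$, the total error is at most $3\varepsilon$. As $\varepsilon$ is arbitrary, this proves (a) and (b). Theorem 3.2 gives the reverse inclusion. ∎

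### 3.4 The commons, and the two-player case

In the *commons game*, each player chooses $a_i\in\{0,1/g,2/g,\dots,1\}$, where $g=2n(n+1)$. He earns $a_i(1-Q)$, where $Q=\sum_ja_j$. A common affine rescaling of payoffs only rescales time, so our results apply. The social welfare is $Q(1-Q)\le1/4$.

No-regret learning is known to give the Nash welfare in such games [9, 19]. We include the short calculation.

**Lemma 3.10.** *Every coarse correlated equilibrium of the commons game has welfare $n/(n+1)^2$. So does every correlated equilibrium of every mediated commons game.*

*Proof.* For every profile $a$,

$$\sum_i\left(u_i(a)-u_i\!\left(\tfrac1{n+1},a_{-i}\right)\right)=-\left(Q-\tfrac n{n+1}\right)^2.$$

In a coarse correlated equilibrium the left side has nonnegative expectation, so $Q=n/(n+1)$ almost surely. The second statement follows from Observation 2.1. ∎

**Corollary 3.11.** *For every $n\ge3$ and $\varepsilon>0$ there is a noisy device for the commons game under which the replicator dynamics, started at or near uniform weights, has welfare at least $1/4-\varepsilon$ at all sufficiently large times. The same holds for multiplicative weights with a small enough step size.*

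*Proof.* Actions above $1/2$ are strictly dominated by $1/2$. An action $a\le1/2$ is the unique best response when the others' expected total is $1-2a$. Such a belief is obtained by mixing the profile in which all others play $0$ with one in which two play $1/2$ and the rest play $0$. So $R_i=\{a\in A_i:a\le1/2\}$, (N1) holds, and $m_i=0$.

The zero profile, together with the profiles in which a single player plays $1/2$, gives (N2). Against uniform opponents the expected total is $(n-1)/2\ge1$, so $0$ is the unique best response. Against zeros, $1/2$ is the unique best response. The mixtures above then reach all of $R_i$, so the game is teachable.

Apply Theorem 3.1(b) and Lemma 2.3 to the profile $a_i=1/(2n)$, which pays each player $1/(4n)>0$. ∎

Our construction used a third player to identify the outlier. This is not an artifact of the proof, as we show in Appendix A.3.

**Proposition 3.12.** *There is a nondegenerate two-player game with an outcome $\mu\in\Delta(R)$ that satisfies $u_i(\mu)>m_i$ for both players and is not sustainable.*

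## 4 Conclusions

With communication, the cycling observed in [14] becomes a general resource. Under the hypotheses of Theorem 3.1, only iterated dominance and individual rationality limit where advice can take learners. This can harm as well as help. Read as Cournot competition, Corollary 3.11 says that a fixed advisory service can hold independent no-regret firms near the cartel quantity without monitoring their output or paying them.

Our devices are tailored to the game and are large, and we have made no effort to shorten the time to convergence. Unlike [14], we prove convergence from a neighborhood of specified initial weights, rather than from almost all of them. It remains open which outcomes can be reached from almost every start, and which are sustainable with two players.

## A Omitted proofs

### A.1 Genericity and robustness

*Nondegeneracy is generic.* Fix a product set $R'\subseteq A$, a player $i$ with at least two actions, and $a\in R'_i$. Consider

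$$f=\max_{\pi\in\Delta(R'_{-i})}\ \min_{a'\ne a}\big(u_i(a,\pi)-u_i(a',\pi)\big).$$

Adding a constant to all the payoffs $u_i(a,\cdot)$ adds that constant to $f$. So $f\ne0$ for almost every game. When $R'=R$ we have $f\ge0$, and $f>0$ is the requirement in (N1). There are finitely many choices of $(R',i,a)$, so (N1) holds almost everywhere. For almost every game, any $n+1$ profiles have affinely independent payoff vectors. This gives (N2) whenever $|R|>n$. ∎

*Proof of Lemma 2.3.* In part 1, the error is the change in the initial log-weights. In part 2, hold the strategy of round $r$ on $[r\eta,(r+1)\eta)$. The exponent used by the algorithm then differs from the score by at most $\eta$.

In part 3, each plan has a further error $\eta X_r$, where $X_r$ is a martingale with increments bounded by a constant $C$. Apply the maximal inequality to the supermartingales $\exp(\pm\kappa X_r/C^2-\kappa^2r/(2C^2))$. This gives

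$$\Pr\big[\exists r:\ \eta|X_r|>\kappa(1+\eta r)/2\big]\le2e^{-\kappa^2/(2C^2\eta)}.$$

Take $\eta\le\kappa/2$ and a union bound over plans. ∎

### A.2 The schedule

*Proof of Lemma 3.6.* We suppress the argument $t$. Let $j=qn+i$ be the first move of $i$ with $t\le(1+\gamma)T_j$. Then $[q]$ is scheduled, and $[q+1]$ is scheduled exactly when $t\in I_j$. The idealized goal has not passed position $q+1$, so $t=H_q+h_{q+1}$. If $q\ge1$, then

$$t>(1+\gamma)T_{j-n}\ge\theta\qquad\text{and}\qquad H_{q-1}=\tau_{j-n-1}.$$

Call positions at most $q-D/2$ *old*, and the other positions up to $q+1$ *recent*. Let $O$ be the time the goal has spent at old positions. If $O>0$, then (6) gives

$$O\le\tau_{j-1-nD/2}\le\left(1+\tfrac1{2L}\right)^{-D/2}t.$$

Thus $2PO\le t/25$ by (3). Since $\frac1{11}-\frac1{25}>\frac1{20}$, it suffices to find $k'$ with $\Lambda(k)-\Lambda(k')\ge\bar t/11-2PO$.

We use the following dichotomy. If $j=1$ or $I_{j-1}$ has ended, then $H_q=\tau_{j-1}$. Otherwise $h_{q+1}$ is at most the elapsed part of $I_{j-1}$, so $h_{q+1}\le2\gamma t$.

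**Case 1: $k=[q+1]$.** As $k$ is unscheduled, $t<(1-\gamma)T_j$. Take $k'=[q]$. The loss of $k$ exceeds that of $k'$ by $1$ against recent positions up to $q$, and by $-L$ against position $q+1$. Up to an error of $2PO$, the difference in $\Lambda$ is therefore

$$H_q-Lh_{q+1}+L\theta\cdot\mathbf 1[q=0].$$

If $H_q=\tau_{j-1}$, this equals $L(T_j-t)\ge T_j/10\ge\bar t/10$. If $h_{q+1}\le2\gamma t$, it is at least $t/2+L\theta\cdot\mathbf 1[q=0]\ge\bar t/2$.

**Case 2: $k=[q+d]$ with $2\le d\le D$.** Take $k'=[q+1]$. Against a recent position $q'$, the loss of $k'$ is $q+1-q'$. Since $K>3D/2+1$, the loss of $k$ is either $q+d-q'$ or $P$. The difference in $\Lambda$ is at least $t-2PO$, which suffices if $t\ge\theta/2$.

If $t<\theta/2$, then $q=0$, $O=0$ and $[1]$ is unscheduled. Adding the estimate of Case 1 shows that $k'=0$ works.

**Case 3: $q\ge1$ and $k^+=[q]$.** Take $k'=[q]$. Suppose first that $k=[q-1]$. Its excess loss is $-1$ against recent positions up to $q-1$. It is $L$ against position $q$, and $P-L\ge L$ against position $q+1$. Hence

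$$\Lambda(k)-\Lambda(k')\ge-H_{q-1}+L(t-H_{q-1})-L\theta\cdot\mathbf 1[q=1]-2PO=L(t-T_{j-n})-2PO.$$

Since $t>(1+\gamma)T_{j-n}$, we have $L(t-T_{j-n})\ge t/11$.

Otherwise $[q]=J$, and $k$ is its other predecessor. Then $k\ne0$, and $k$ has loss $L$ against position $q$. Against any other recent position $q'$ its loss is $P$. Indeed, $k=[q'+d]$ with $0\le d\le D$ would give $[q'+d+1]=[q]$, hence $q'+d+1=q$ and $k=[q-1]$. So the same lower bound holds.

**Case 4: all other $k$.** Here $\ell(k,[q])=P$. Take $k'=[q]$.

If $q=0$, then $\ell(k,[1])\ge L=\ell(0,[1])$ and $t\le2n\theta$. The difference in $\Lambda$ is at least $L\theta\ge\bar t$.

If $q\ge1$, the dichotomy gives $H_q\ge t/2$, because $t\le(1+\gamma)\lambda\tau_{j-1}$. The window $I_{j-1}$ begins after $I_{j-n}$ ends, so also $H_q\ge T_{j-n}\ge\lambda H_{q-1}$. Therefore $h_q\ge H_q/(L+1)\ge t/(4L)$, and $\Lambda(k)\ge Ph_q\ge3Dt$. On the other hand,

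$$\Lambda(k')\le Dt+PO+L\theta\le2Dt+PO.$$

The difference is at least $t-PO$. ∎

*Proof of Lemma 3.7.* Position $0$ is scheduled only during the opening. A position $q\ge1$ is scheduled only from the start of $I_{(q-1)n+1}$ to the end of $I_{(q+1)n}$. Call the latter time $r_q$. By (6), the part of this interval after the opening has endpoints in ratio at most $(1+2/L)^{2n}$. Its intersection with $[0,t]$ therefore has length at most $(4n/L)\min\{t,r_q\}$.

Positions with the same token differ by multiples of $K$. Their intervals are disjoint, and by (6) each right endpoint is at least twice the previous one. Summing over the intervals that begin before $t$, a given token is scheduled after the opening for a time of at most $(4n/L)\cdot3t$.

At most four tokens are adjacent to any token. The total exposure is thus at most $48nt/L\le\sigma t/8$. ∎

### A.3 Two players

*Proof of Proposition 3.12.* We use payoffs in $[0,10]$. Let

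$$U=\begin{pmatrix}8&0&7&5\\0&8&5&7\\7&5&9&7\\5&7&7&9\end{pmatrix}.$$

First consider the game in which both players receive $U$. Each action is the unique best response to itself, so $R=A$. The last two rows average to $(6,6,8,8)$. It follows that the minimax value is $6$, attained only at the belief $(\frac12,\frac12,0,0)$. The best responses to this belief are actions 3 and 4.

This game has no correlated equilibrium with payoff $6$. In such an equilibrium, every conditional belief of each player would be the minimax belief. Each player would then use only actions 3 and 4 while his opponent used only 1 and 2, which is impossible.

Now let $u_1=U$ and $u_2=U+\zeta\cdot\mathbf 1[a=(1,1)]$ for a small $\zeta>0$. This game is nondegenerate, and $m_1=m_2=6$. Choose $\mu$ with $U(\mu)=6+\zeta$, and suppose that a device holds play within $\zeta$ of $\mu$. Let $x(t)$ be the exact replicator trajectory and $\bar x(t)$ its time average. All estimates below hold for large $t$, with absolute constants.

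With two players, $Z_i(p,t)=t\,u_i(p,\bar x_{-i})+\ln w_i(p)$. By (1), $\max_pU(p,\bar x_{-i})=6+O(\zeta)$. Since $x_i\propto e^{Z_i}$, also $U(x_i,\bar x_{-i})=6+O(\zeta)$. The function $\Phi=U(\bar x_1,\bar x_2)$ therefore satisfies

$$t\dot\Phi=U(x_1,\bar x_2)+U(\bar x_1,x_2)-2\Phi=12-2\Phi+O(\zeta),$$

so eventually $\Phi=6+O(\zeta)$.

Thus $\bar x$ is an $O(\zeta)$-Nash equilibrium of the mediated game with common payoff $U$. As in Observation 2.1, its outcome is an $O(\zeta)$-correlated equilibrium of the common-payoff game, with payoff $6+O(\zeta)$. If this happened for arbitrarily small $\zeta$, compactness would give a correlated equilibrium with payoff $6$. Hence $\mu$ is not sustainable when $\zeta$ is small. ∎

## References

[1] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 1974.

[2] M.-F. Balcan, A. Blum, and Y. Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *Innovations in Computer Science*, 2010.

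[3] B. D. Bernheim. Rationalizable strategic behavior. *Econometrica* 52, 1984.

[4] O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.

[5] A. Brandenburger and E. Dekel. Rationalizability and correlated equilibria. *Econometrica* 55, 1987.

[6] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. *ACM Conference on Economics and Computation*, 2018.

[7] Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[8] E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM* 17, 1974.

[9] E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. *ACM Symposium on Theory of Computing*, 2009.

[10] F. Forges. An approach to communication equilibria. *Econometrica* 54, 1986.

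[11] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54, 1986.

[12] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* 11, 1995.

[13] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior* 5, 1993.

[14] R. Kleinberg, K. Ligett, G. Piliouras, and É. Tardos. Beyond the Nash equilibrium barrier. *Innovations in Computer Science*, 2011.

[15] T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

[16] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[17] D. Monderer and M. Tennenholtz. Strong mediated equilibrium. *Artificial Intelligence* 173, 2009.

[18] H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory* 7, 1978.

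[19] U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. *Symposium on Algorithmic Game Theory*, 2010.

[20] N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[21] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1984.

[22] A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144, 1990.

[23] A. Rubinstein. The electronic mail game. *American Economic Review* 79, 1989.

[24] L. Samuelson and J. Zhang. Evolutionary stability in asymmetric games. *Journal of Economic Theory* 57, 1992.

[25] Y. Viossat. The replicator dynamics does not lead to correlated equilibria. *Games and Economic Behavior* 59, 2007.

[26] B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.
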